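# Universal Deterministic Output Layers without Multivariate Quantile Crossing Have Exponential Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

For a scalar target, a simple output layer can keep a neural quantile function from crossing, whatever the network feeds into it. We show that this approach does not scale to multivariate quantile functions, where non-crossing means monotonicity of a map on $\mathbb R^d$. Take Gaussian quantile levels and any deterministic layer that adaptively reads bits from an unrestricted backbone. Suppose that it never crosses, and that it can approximate every law on $[-1,1]^d$ to a small constant normalized Wasserstein error. Then, for some target, it must read $2^{\Omega(d)}$ bits on average to produce one sample path. Conversely, $2^{O(d)}$ bits suffice.

Assuming exponentially hard one-way functions, we also give an obstruction for every architecture. Some laws with polynomial-size autoregressive samplers have no subexponential-size sampler that is accurate and close to non-crossing, both to within a small constant. In contrast, a layer reading $O(d^2\log^2(2d/\varepsilon))$ bits can guarantee nested quantile regions while approximating any quantile function with values in $[-1,1]^d$ to error $\varepsilon$. The lower bounds are asymptotic in $d$.

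## 1 INTRODUCTION

Many decisions depend on the joint behavior of several future values, such as total demand over a lead time. Quantile functions are an attractive way to forecast without choosing a likelihood, and they give sample paths directly. Their main structural requirement is that quantiles must not cross.

For scalar targets, Park et al. (2022) meet this requirement with the Incremental (Spline) Quantile Function, I(S)QF. An unconstrained backbone supplies the parameters of a last layer, which accumulates non-negative increments and interpolates between them. The layer is valid for every backbone output, it answers any quantile query, and with enough knots it approximates any bounded law. Park et al. leave a multivariate version as future work.

In $d$ dimensions, the usual generalization of non-crossing is monotonicity of a vector field. Existing methods enforce it by repairing a full grid of levels (Rosenberg et al., 2023), or by sign constraints throughout the part of the network that processes the level (Kan et al., 2022). One would prefer a cheap layer that asks an unconstrained network a few questions about the requested level and returns a valid quantile. Counting parameters does not exclude such a layer, because different levels can ask different questions.

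In this paper, we prove that no deterministic layer of this kind can approximate all bounded laws at subexponential cost, whatever parametrization it uses (in Section 3). We then remove every restriction on the architecture. We show that an accurate non-crossing sampler for certain autoregressive laws would invert one-way functions (in Section 4). Finally, we construct a layer of polynomial cost with the weaker guarantee that quantile regions are nested (in Section 5). Proofs are in the supplementary material.

### 1.1 Related Works

**Quantile Regression.** Scalar crossing can be removed by sorting (Chernozhukov et al., 2010), by increments (Schmidt and Zhu, 2016; Park et al., 2022), or by monotone splines (Gasthaus et al., 2019). Multivariate quantiles based on optimal transport are developed by Carlier et al. (2016) and Hallin et al. (2021). Kan et al. (2022) model them as gradients of input convex networks (Amos et al., 2017). Size and depth lower bounds for such networks are given by Hertrich and Loho (2024) and Bakaev et al. (2025). Our bounds are not tied to these networks, and they cover maps that are not gradients.

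**Local Enforcement of Constraints.** The closest work concerns filters that locally repair a given function (Saks and Seshadhri, 2010). Awasthi et al. (2015) prove exponential lower bounds for filters of Lipschitz and coordinatewise monotone scalar functions. Gergatsouli et al. (2020) prove one for restoring coordinatewise monotonicity under a feasibility constraint. There, the oracle is the function to be repaired. Our oracle may hold any encoding of the target, as in the local proof systems of Beyersdorff et al. (2013), and only the output law has to be approximated.

Our proof borrows three ideas. Gluing two local views is standard for filters. Revealing frequently queried addresses comes from Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009). Small-set expansion is used for nearest-neighbor lower bounds by Panigrahy et al. (2010).

**Computational Analysis of Samplers.** Taşkesen et al. (2023) show that semi-discrete optimal transport is #P-hard. Gupta et al. (2024) embed a one-way function in a distribution to show that posterior sampling is hard, and Section 4 adapts this embedding. Section 5 combines single-coordinate flows (Teshima et al., 2020), quantile pyramids (Hjort and Walker, 2009), and simplex interpolation (Gupta et al., 2016).

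## 2 PRELIMINARIES

We fix the observed history and forecast a vector in $\mathbb R^d$. For $m$ series and $\tau$ horizons, $d=m\tau$. The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Multivariate Quantile Crossing

A quantile level is a vector $u\in\mathbb R^d$. Unless stated otherwise, random levels $U$ have law $\mu=N(0,I_d)$. A Borel map $q:\mathbb R^d\to\mathbb R^d$ produces the sample path $q(U)$, whose law is written $q_\#\mu$.

**Definition 1.** The map $q$ is *$\varepsilon$-non-crossing* if
$$\langle q(u)-q(u'),\,u-u'\rangle\ \ge\ -\varepsilon\sqrt d\,\|u-u'\|\qquad\text{for all }u,u'. \tag{1}$$
It is *non-crossing* if (1) holds with $\varepsilon=0$.

The case $\varepsilon=0$ is the monotonicity property used by Kan et al. (2022). For $d=1$, (1) says that quantiles cross by at most $\varepsilon$. By Brenier (1991), every law on $[-1,1]^d$ equals $q_\#\mu$ for a non-crossing map $q$ into $[-1,1]^d$, namely a subgradient of a convex function.

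We measure accuracy by the normalized Wasserstein distance
$$W(\nu,\nu')=d^{-1/2}\min\mathbb E\|Z-Z'\|,$$
where the minimum is over couplings of $\nu$ and $\nu'$. An *$N$-member ensemble* is a law $N^{-1}\sum_{j=1}^N\delta_{c_j}$ with $c_j\in\{-1,1\}^d$.

### 2.2 Output Layers

**Definition 2.** A *backbone* $h$ assigns a bit to each address in a countable set. Given a level $u$, an *output layer* reads finitely many bits of $h$ and returns $q_h(u)\in\mathbb R^d$. Each address, the decision to stop, and the output are Borel functions of $u$ and the bits read so far. If $R_h(u)$ is the set of addresses read, the *cost* on $h$ is $\mathbb E|R_h(U)|$.

An address specifies an input to the backbone network and one bit of its answer. A layer that makes $k$ calls, each returning $p$ numbers with $b$ bits, has cost at most $kpb$. The numbers may represent increments, spline coefficients, potentials, or weights of another network. Neither the size of the backbone nor the computation inside the layer is charged.

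## 3 THE COST OF NON-CROSSING LAYERS

This section also allows other laws for the levels. Call $u$ *spread* if $\|u\|_1\ge\frac12\sqrt d\,\|u\|$.

**Assumption 1.** The law $\mu$ is invariant under changes of sign of the coordinates. The coordinates of $U$ are almost surely nonzero, and $U$ is spread with probability at least $7/8$.

By the law of large numbers, Assumption 1 holds for large $d$ under the Gaussian law and under the uniform law on a centered cube. It therefore also holds for every rotation-invariant law without an atom at zero.

**Theorem 1.** *Under Assumption 1, let $\varepsilon>0$ and $N\ge1$ satisfy*
$$r:=68\,\varepsilon+23\sqrt{\ln(4N)/d}\ \le\ 1/6 .$$
*Suppose an output layer has the following two properties.*

1. *The map $q_h$ is $\varepsilon$-non-crossing for every backbone $h$.*
2. *For every $N$-member ensemble $\nu$, some backbone $h$ of cost at most $B$ satisfies $W((q_h)_\#\mu,\nu)\le\varepsilon$.*

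*Then*
$$B\ \ge\ 10^{-3}\,N^{1/2-3r}.$$

Without the first property, a layer could use $u$ to select one member and read its $d$ bits. Thus the growth in $N$ is caused entirely by the guarantee against crossing.

Call a layer *$\varepsilon$-universal at cost $B$* if the second property holds for every law on $[-1,1]^d$.

**Corollary 1.** *Fix $0<\varepsilon\le10^{-3}$. Under Assumption 1, the least cost of an $\varepsilon$-universal layer that is non-crossing for every backbone is $2^{\Theta(d)}$ as $d\to\infty$.*

The proof considers two evaluations of the layer, at different levels and on different backbones. If their outputs cross, they must read a common address and see different bits there. Otherwise one backbone would reproduce both evaluations. We fix the frequently read addresses, which reveals little about a random ensemble. We then reweight pairs of evaluations so that each level is correlated with the *other* evaluation's output. Reverse hypercontractivity shows that crossing pairs retain substantial weight. Ordinary hypercontractivity shows that rarely read addresses cannot cover them all.

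**Remark.** The proof uses the first property only for backbones with at most $16B$ nonzero bits. The atoms of the ensembles are also inessential. Replacing each $\delta_{c_j}$ by $N(c_j,\varepsilon^2I_d)$ moves the law by at most $\varepsilon$. Hence the theorem holds for these Gaussian mixtures, with $2\varepsilon$ in place of $\varepsilon$ in $r$.

## 4 NON-CROSSING WITH ARBITRARY ARCHITECTURES

Theorem 1 requires validity for every backbone. One could instead hope that a particular trained network is approximately non-crossing. The next theorem applies to any such network.

**Theorem 2.** *Let $F:\{0,1\}^n\to\{0,1\}^n$, let $1/n\le\delta\le1/4$, and put $\varepsilon=\delta^2/32$. There are $d=\Theta(n/\delta^4)$ and a law $\nu$ on $\{-1,0,1\}^d$ with the following properties.*

1. *The conditional law of each coordinate, given the earlier ones, is computed by a circuit of size $\operatorname{size}(F)+\operatorname{poly}(d)$.*
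2. *Let $G$ be a Borel map such that $W(G_\#\mu,\nu)\le\varepsilon$ and $\mathbb E\|G(U)-q(U)\|\le\varepsilon\sqrt d$ for some non-crossing $q$. Given $F(w)$ for uniform $w$, a randomized procedure finds a preimage with probability at least $e^{-C\delta n}/n$. It evaluates $G$ once, at a shifted Gaussian level, and performs $\operatorname{poly}(d)$ other operations.*

Consider a family $F_n:\{0,1\}^n\to\{0,1\}^n$ with polynomial-size circuits. It is *one-way* if polynomial-size circuits invert it with negligible probability. It is *exponentially hard* if, for some $a>0$ and all large $n$, circuits of size $2^{an}$ invert it with probability at most $2^{-an}$. Below, a circuit for $G$ acts on a fixed-point rounding of $u$.

**Corollary 2.** *If exponentially hard one-way functions exist, there are a constant $\varepsilon>0$ and laws $\nu$, in dimensions $d\to\infty$, with polynomial-size autoregressive samplers such that every $G$ as in Theorem 2 needs circuits of size $2^{\Omega(d)}$. If only one-way functions are assumed, the same holds with $\varepsilon=\Theta(d^{-2/5})$ and superpolynomial size.*

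The two obstructions are different. Corollary 2 says that a multivariate quantile function can be hard to compute even when its law is easy to sample. Theorem 1 says that guaranteeing non-crossing is expensive even when the backbone computes anything for free.

## 5 FORECASTING WITH NESTED QUANTILE REGIONS

For prediction regions, a weaker guarantee may be enough. If $q$ is a homeomorphism, the regions $q(\{u:\|u\|\le t\})$ are nested and their boundaries are disjoint. Under the forecast law, each has probability exactly $\mathbb P(\|U\|\le t)$.

**Theorem 3.** *For every $d\ge1$ and $0<\varepsilon\le1/2$, there is an output layer that always reads at most $Cd^2\log^2(2d/\varepsilon)$ bits and has the following properties.*

1. *The map $q_h$ is a homeomorphism of $\mathbb R^d$ for every $h$. For $d=1$, it is increasing.*
2. *For every non-crossing $q:\mathbb R^d\to[-1,1]^d$, some $h$ satisfies $\mathbb E\|q_h(U)-q(U)\|\le\varepsilon\sqrt d$.*

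*In particular, the layer is $\varepsilon$-universal.*

The layer composes $d$ maps, each applying an increasing scalar spline to one coordinate. The theorem bounds the cost of the layer, not the size of the backbone, so it is consistent with Corollary 2.

## 6 DISCUSSION

In one dimension, an increasing homeomorphism gives both monotone quantiles and nested intervals at little cost. In high dimension, the two guarantees separate. For deterministic universal layers at small constant error, the first has exponential cost and the second has polynomial cost. A scalable multivariate I(S)QF of this kind must therefore restrict its targets or weaken its guarantee.

Our constants are large, so the lower bounds give no numerical information for short horizons. The hard targets are strongly multimodal, and we make no claim about well-conditioned quantile functions. Theorem 1 does not cover layers that only estimate $q_h(u)$ using fresh randomness. It also remains open whether its exponent $1/2$ can be increased.

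---

# Supplementary Material

## A Proofs for Non-Crossing Layers

### A.1 A Coupling that Forces Crossing

Uniform strings $X,Y\in\{-1,1\}^k$ are *$r$-correlated* if the pairs $(X_t,Y_t)$ are independent and $\mathbb EX_tY_t=r$. For $0<r<1$ and $f,g\ge0$, the Bonami–Beckner inequality and Borell's reverse inequality state that
$$\|f\|_{1-r}\|g\|_{1-r}\ \le\ \mathbb E f(X)g(Y)\ \le\ \|f\|_{1+r}\|g\|_{1+r}. \tag{2}$$
See O'Donnell (2014, Chapter 10) and Mossel et al. (2006).

Let $\lambda$ be the product of $\mu$ and the uniform law on $\{-1,1\}^d$. For points $(u,s)$ and $(u',s')$, write $\sigma=\operatorname{sign}u$ and $\sigma'=\operatorname{sign}u'$. Define
$$\kappa=\prod_{t=1}^d(1+r\sigma_ts'_t)(1+r\sigma'_ts_t),\qquad \Lambda=\kappa\cdot(\lambda\otimes\lambda).$$
Under $\Lambda$, each of $(\sigma,s')$ and $(\sigma',s)$ is an $r$-correlated pair. The two pairs and the two vectors of coordinate magnitudes are mutually independent.

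Let $V$ be the set on which $u,u'$ are spread and
$$\langle s-s',u-u'\rangle\ \ge\ -\tfrac r4\sqrt d\,(\|u\|+\|u'\|).$$

**Lemma 1.** *We have $\Lambda(V)\le2e^{-r^2d/128}$. Moreover, if $0\le f\le1$ and $\int f\,d\lambda=\beta$, then*
$$\beta^{2/(1-r)}\ \le\ \int f(u,s)f(u',s')\,d\Lambda\ \le\ \beta^{2/(1+r)}.$$

*Proof.* On $V$, either $\langle s-s',u\rangle\ge-r\|u\|_1/2$ or $\langle s'-s,u'\rangle\ge-r\|u'\|_1/2$. Given the magnitudes,
$$\langle s-s',u\rangle=\sum_t|u_t|\,\sigma_t(s_t-s'_t).$$
The terms are independent, have means $-r|u_t|$, and lie in $[-2|u_t|,2|u_t|]$. For spread $u$, Hoeffding's inequality bounds the probability of the first alternative by
$$\exp\Big(-\frac{r^2\|u\|_1^2}{32\|u\|^2}\Big)\le e^{-r^2d/128}.$$
The second alternative is symmetric.

For the other claim, average $f$ over the magnitudes to obtain $\bar f(\sigma,s)\in[0,1]$. The strings $(\sigma,s)$ and $(s',\sigma')$ are $r$-correlated in $\{-1,1\}^{2d}$. Apply (2) to $\bar f$ and to $\bar f$ with its two arguments exchanged. Then use $\bar f^{1+r}\le\bar f\le\bar f^{1-r}$. ∎

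### A.2 Revealing Frequently Read Addresses

Assume the hypotheses of Theorem 1. We may take $B>0$, since the hypotheses persist when $B$ increases.

Let $\mathcal C=(c_1,\dots,c_N)$ consist of independent uniform points of $\{-1,1\}^d$. For each value of $\mathcal C$, fix a backbone $h_{\mathcal C}$ given by the second property. Conditionally on $\mathcal C$, couple $U\sim\mu$ with a uniform index $J\in\{1,\dots,N\}$ so that
$$\mathbb E\big[\|q_{h_{\mathcal C}}(U)-c_J\|\ \big|\ \mathcal C\big]\le\varepsilon\sqrt d .$$
Each of $U$ and $J$, taken separately, is independent of $\mathcal C$. Write
$$S=c_J,\qquad Q=q_{h_{\mathcal C}}(U),\qquad R=R_{h_{\mathcal C}}(U),\qquad \theta=100B/N.$$

**Lemma 2.** *There is a function $\Pi$ of $\mathcal C$, listing finitely many addresses together with their bits in $h_{\mathcal C}$, with the following properties.*

1. *Every unlisted address $a$ satisfies $\mathbb P(a\in R\mid\Pi)\le\theta$.*
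2. *The set $H_\Pi=\{s:\mathbb P(S=s\mid\Pi)>2^{1-d}\}$ satisfies $\mathbb P(S\in H_\Pi)\le1/8$.*

*Proof.* Start with the empty list. Suppose some unlisted address lies in $R$ with probability greater than $\theta$, conditionally on the current list. Append the first such address and its bit, and repeat.

Let $M$ be the number of steps and $a_t$ the address appended at step $t$. Both $\{M\ge t\}$ and $a_t$ are determined by the preceding list. Since the addresses are distinct,
$$\theta\,\mathbb EM\ \le\ \sum_t\mathbb P(M\ge t,\ a_t\in R)\ \le\ \mathbb E|R|\ \le\ B.$$
Thus the procedure stops, $\mathbb EM\le N/100$, and the first property holds.

The sequence of revealed bits is a prefix-free code for $\Pi$. Hence $\Pi$ has entropy at most $N\ln2/100$ nats. Independence of the members gives
$$\sum_jI(c_j;\Pi)\le I(\mathcal C;\Pi)\le N\ln2/100.$$
Given $\Pi$, the law of $S$ is the average of the laws of the $c_j$. By convexity, its expected relative entropy from the uniform law is at most $\ln2/100$. By Pinsker's and Jensen's inequalities, its expected total variation distance from that law is at most $\sqrt{\ln2/200}<1/16$. The conditional probability of $H_\Pi$ is at most twice this distance. ∎

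### A.3 Proof of Theorem 1

**Bounded densities.** Let $\mathcal G$ be the event that
$$\|Q-S\|\le8\varepsilon\sqrt d,\qquad |R|\le8B,\qquad S\notin H_\Pi,\qquad U\text{ is spread}.$$
Each condition fails with probability at most $1/8$. Fix a value $\pi$ with $\mathbb P(\mathcal G\mid\Pi=\pi)\ge1/2$, and write $\mathbb P_\pi$ for the conditional law.

Since $U$ is independent of $\mathcal C$, every Borel set $A$ satisfies
$$\mathbb P_\pi(U\in A,S=s)\le\sum_j\mathbb P_\pi(U\in A,c_j=s)=N\mu(A)\,\mathbb P_\pi(S=s).$$
Therefore the measure $\mathbb P_\pi((U,S)\in\cdot\,,\ \mathcal G)$ has density $2Nf$ with respect to $\lambda$, where
$$0\le f\le1,\qquad \int f\,d\lambda\ge\frac1{4N}.$$

For an unlisted address $a$, define $f_a$ in the same way from the event $\mathcal G_a=\mathcal G\cap\{a\in R\}$. Put $p_a=\mathbb P_\pi(\mathcal G_a)$. Then
$$0\le f_a\le1,\qquad\int f_a\,d\lambda=\frac{p_a}{2N},\qquad p_a\le\theta,\qquad\sum_ap_a\le8B. \tag{3}$$

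**Gluing two evaluations.** Draw two independent copies of $(\mathcal C,U,J)$ from $\mathbb P_\pi$, marking the second with primes. Suppose that $\mathcal G$ and $\mathcal G'$ hold and that $R\cap R'$ contains no unlisted address. The two backbones agree on listed addresses. Hence there is a single backbone $h$ that agrees with $h_{\mathcal C}$ on $R$, agrees with $h_{\mathcal C'}$ on $R'$, and is zero elsewhere.

The layer is deterministic, so $q_h(U)=Q$ and $q_h(U')=Q'$. Applying (1) to $q_h$ gives
$$\langle S-S',U-U'\rangle\ge-17\varepsilon\sqrt d\,\|U-U'\|.$$
Since $r\ge68\varepsilon$, the pair $((U,S),(U',S'))$ lies in $V$. We have shown that
$$\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\ \le\ \mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\mathbf 1_V+\sum_{a\text{ unlisted}}\mathbf 1_{\mathcal G_a}\mathbf 1_{\mathcal G'_a}.$$

**Reweighting.** Multiply by $\kappa/(2N)^2$, evaluated at this pair, and take expectations. Since $f\le1$, we obtain
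$$\int f\otimes f\,d\Lambda\ \le\ \Lambda(V)+\sum_a\int f_a\otimes f_a\,d\Lambda .$$
Lemma 1 and (3) now give
$$(4N)^{-2/(1-r)}\ \le\ 2e^{-r^2d/128}+8B\,(2N)^{-2/(1+r)}\,\theta^{(1-r)/(1+r)}. \tag{4}$$

By the choice of $r$, the first term on the right is at most $2(4N)^{-4}$. This is at most half the left side, because $2/(1-r)\le2.4$. Substituting $\theta=100B/N$ and using $1600\cdot4^{2.4}<10^5$ yields
$$B^{2/(1+r)}\ \ge\ 10^{-5}\,N^{\frac{3-r}{1+r}-\frac2{1-r}}.$$
Raise both sides to the power $(1+r)/2\le7/12$. The constant becomes at least $10^{-3}$, and the exponent of $N$ becomes
$$\frac12-\frac r2-\frac{2r}{1-r}\ \ge\ \frac12-3r.\qquad∎$$

### A.4 Proof of Corollary 1

For the lower bound, take $N=\lfloor e^{d/10^6}/4\rfloor$ with $d$ large. Then $r\le0.091$, so Theorem 1 gives $B\ge10^{-3}N^{1/5}$.

For the upper bound, divide the cube into $M=\lceil2/\varepsilon\rceil^d$ equal cells. Moving all mass to cell centers changes a law by at most $\varepsilon/2$ in $W$. Next, round the masses to multiples of $1/\lceil4M/\varepsilon\rceil$, keeping their sum equal to one. This moves mass at most $\varepsilon/4$, and so costs at most another $\varepsilon/2$.

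The resulting law has a description of $O(M\log(M/\varepsilon))=2^{O(d)}$ bits. The layer reads this description and evaluates a fixed non-crossing map associated with it. It returns zero on invalid descriptions.

If $\mu$ has a density, take the Brenier map of the described law. For a general $\mu$ satisfying Assumption 1, a universal layer need not exist, and the least cost in the corollary refers to the case where one does. In that case, fix such a layer. If $\mu$ gives no mass to hyperplanes, the Brenier map of the finitely supported law still applies. This covers the Gaussian law, the uniform cube, and the rotation-invariant laws without an atom at zero. **The upper bound in Corollary 1 is claimed only for such $\mu$, that is, when hyperplanes are null. The lower bound needs only Assumption 1.** ∎

## B Proofs for Arbitrary Architectures

Let $\Phi$ be the standard normal distribution function, and put $\bar\Phi=1-\Phi$. For $x\ge0$,
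$$\frac{e^{-x^2/2}}{\sqrt{2\pi}\,(1+x)}\le\bar\Phi(x)\le e^{-x^2/2}. \tag{5}$$
We use two further Gaussian facts.

* **Concentration** (Maurey, 1991). For Borel $A$, we have $\mathbb P(\operatorname{dist}(U,A)\ge t)\le e^{-t^2/4}/\mu(A)$.
* **Comparison** (Slepian, 1962). Let $X,X'$ be centered Gaussian vectors with unit variances and $\mathbb EX_iX_j\le\mathbb EX'_iX'_j$. Then $\mathbb P(X_i\le x_i\ \forall i)\le\mathbb P(X'_i\le x_i\ \forall i)$ for all thresholds $x_i$.

### B.1 Proof of Theorem 2

**The target.** Put $M=\lceil\delta^{-2}\rceil$, $k=2nM$ and $d=(M+1)k$. Choose $a_1,\dots,a_k\in\{0,1\}^n$ so that the code $e(y)=((-1)^{a_t\cdot y})_{t\le k}$ satisfies
$$\langle e(y),e(y')\rangle\le\delta k\qquad(y\ne y').$$
A random choice fails with probability at most $2^ne^{-\delta^2k/2}<1$, so such a code exists.

For $w\in\{0,1\}^n$, define $z_w\in\{-1,1\}^d$ as follows. Its first $k$ coordinates are $k/n$ copies of the sign encoding of $w$. The rest are $M$ copies of $e(F(w))$. Let $Z$ be zero with probability $1/2$, and otherwise let $Z=z_w$ for uniform $w$. Let $\nu$ be the law of $Z$.

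If the first coordinate is zero, all are. Otherwise the first $n$ coordinates are fair signs, and they determine the rest through $F$ and the code. This proves the first claim.

Let $v_y$ be the unit vector in the direction $(0,e(y),\dots,e(y))$. Then
$$\langle v_y,v_{y'}\rangle\le\delta\quad(y\ne y'),\qquad \|z_w/\sqrt d-v_{F(w)}\|\le\sqrt{2/(M+1)}\le\sqrt2\,\delta. \tag{6}$$

**The sets of successful levels.** Put $\rho=16\varepsilon=\delta^2/2$. Among levels with $\|G(u)-q(u)\|\le\rho\sqrt d$, let $A_*$ consist of those with $\|G(u)\|\le\rho\sqrt d$. Let $A_y$ consist of those with $\|G(u)-z_w\|\le\rho\sqrt d$ for some $w\in F^{-1}(y)$.

Couple $G(U)$ optimally with $Z$. Outside an event of probability at most $1/8$, both $\|G(U)-q(U)\|$ and $\|G(U)-Z\|$ are at most $\rho\sqrt d$. Hence $\mu(A_*)\ge3/8$.

Write $p_y=\mathbb P(F(w)=y)$, and define
$$\mathcal Y=\{y:p_y>0,\ \mu(A_y)\ge p_y/4\}.$$
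Each $y\notin\mathcal Y$ contributes at least $p_y/4$ to the exceptional event. Thus $\sum_{y\in\mathcal Y}p_y\ge1/2$.

For $y\in\mathcal Y$, let $m_y$ be a median of $\langle v_y,U\rangle$ given $U\in A_y$. Split $A_y$ at this median into a lower part $A_y^-$ and an upper part $A_y^+$. Each has measure at least $p_y/8\ge2^{-n-3}$. By (5), $m_y\le3\sqrt n$.

**Non-crossing locates these sets.** Take $u\in A_*$ and $u'\in A_y$. By (6), the vector $(q(u')-q(u))/\sqrt d$ is within $4\rho+\sqrt2\delta\le2\delta$ of $v_y$. Since $q$ is non-crossing,
$$\langle v_y,u\rangle\le\langle v_y,u'\rangle+2\delta\|u-u'\|.$$
By concentration, $\operatorname{dist}(U,A_y^-)<5\sqrt n$ for all $y\in\mathcal Y$, except with probability at most $2^{2n+3}e^{-25n/4}\le1/8$. Consequently,
$$\mathbb P\big(\langle v_y,U\rangle\le m_y+10\delta\sqrt n\ \text{ for all }y\in\mathcal Y\big)\ge1/4 .$$

Apply Slepian's comparison to $\langle v_y,U\rangle$ and $\sqrt\delta\,g+\sqrt{1-\delta}\,g_y$, where $g$ and the $g_y$ are independent standard normals. Since $\mathbb P(g<-2)<1/8$, we obtain
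$$\prod_{y\in\mathcal Y}\Phi(x_y)\ge\frac18,\qquad x_y=\frac{m_y+10\delta\sqrt n+2\sqrt\delta}{\sqrt{1-\delta}} .$$
It follows that $\sum_{y\in\mathcal Y}\bar\Phi(x_y)\le\ln8<3$. Therefore
$$\mathcal Y'=\{y\in\mathcal Y:\bar\Phi(x_y)\le12p_y\}$$
satisfies $\sum_{y\in\mathcal Y'}p_y\ge1/4$.

Put $b_y=\max(m_y,0)$. Since $1/n\le\delta\le1/4$, we have $x_y\le b_y+18\delta\sqrt n$. Hence (5) gives
$$p_y\,e^{b_y^2/2}\ \ge\ c\,n^{-1/2}e^{-C\delta n}\qquad(y\in\mathcal Y'). \tag{7}$$

**The inverter.** Given $y$, choose $t$ uniformly from $\{0,\dots,\lceil3\sqrt n\rceil\}$, draw $u\sim N(tv_y,I_d)$, and evaluate $G(u)$. The density of $u$ with respect to $\mu$ is $\exp(t\langle v_y,u\rangle-t^2/2)$. When $t=\lfloor b_y\rfloor$, this density is at least $e^{(b_y^2-1)/2}$ on $A_y^+$. By (7), for each $y\in\mathcal Y'$,
$$\mathbb P(u\in A_y)\ge c\,n^{-1}e^{-C\delta n}.$$

On this event, $G(u)$ is within $\rho\sqrt d$ of some $z_w$ with $F(w)=y$. Estimate each bit of $w$ from the sign of the average of its $k/n$ copies. Each wrong bit contributes at least $k/n$ to the squared error. Thus at most $\rho^2(M+1)n\le\delta^2n$ bits are wrong.

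Finally, flip each estimated bit independently with probability $\delta^2$. This recovers $w$ with probability at least
$$(\delta^2)^{\delta^2n}(1-\delta^2)^n\ge e^{-C\delta n}.$$
Average over $y$, and absorb constant factors using $\delta n\ge1$. ∎

### B.2 Proof of Corollary 2

Suppose $G$ has a circuit of size $s$. Inverse transform sampling generates the rounded shifted Gaussian with a circuit of size $\operatorname{poly}(s,d)$, up to total variation error $2^{-d^2}$. Hard-wire the code and the best random bits. Theorem 2 then gives an inverting circuit of size $\operatorname{poly}(s,d)$ with success probability at least $e^{-C\delta n}/(2n)$ for large $n$.

For an exponentially hard family, choose a constant $\delta\le1/4$ with $C\delta<a\ln2$. The success probability eventually exceeds $2^{-an}$. Hence $s\ge2^{\Omega(n)}$, and $d=\Theta(n)$.

For a one-way family, choose $\delta=1/n$. The success probability is $\Omega(1/n)$, so $s$ is superpolynomial. In this case $d=\Theta(n^5)$ and $\varepsilon=\Theta(d^{-2/5})$. ∎

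## C Proof of Theorem 3

### C.1 The Layer

Put $D=1+20d/\varepsilon$. For integers $\ell,b$ chosen below, let $\Delta=2D/2^\ell$.

A *table* is a strictly increasing function $g:\mathbb R\to\mathbb R$ defined as follows. It is the identity outside $(-D,D)$. Bisect $[-D,D]$ recursively to depth $\ell$. At each midpoint, read an integer $j\in\{0,\dots,2^b-1\}$ from the backbone and set
$$g(\text{midpoint})=(1-\beta)\,g(\text{left})+\beta\,g(\text{right}),\qquad\beta=(2j+1)/2^{b+1}.$$
Interpolate linearly between the resulting knots. Evaluating a table at one point reads at most $\ell b$ bits.

A table can match any non-decreasing function with values in $[-D,D]$ to within $2D\ell2^{-b}$ at all interior knots. To see this, reset the function's endpoint values to $\pm D$ and round each required weight. Each bisection then adds at most $2D2^{-b}$ to the error.

Keep a table $g_{i,a}$ for every coordinate $i$ and every $a\in\Delta\mathbb Z^{d-1}$. Let $w_a$ be the barycentric weights of the standard triangulation of this lattice, obtained by sorting fractional parts. These weights are continuous, non-negative, and sum to one. At any point, at most $d$ of them are nonzero, and the corresponding vertices are within $\Delta$ in every coordinate.

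Let $\hat H_i$ replace coordinate $i$ of $x$ by
$$\hat s_i(x)=\sum_aw_a(x_{-i})\,g_{i,a}(x_i).$$
This function is continuous, and it is a strictly increasing bijection in $x_i$. Thus $\hat H_i$ is a continuous bijection of $\mathbb R^d$, and hence a homeomorphism by invariance of domain.

Define $q_h=\hat H_d\circ\dots\circ\hat H_1$. This layer reads at most $d^2\ell b$ bits and has the first property. It also satisfies $|q_h(u)_i|\le\max(D,|u_i|)$.

### C.2 Smoothing the Target

Let $q:\mathbb R^d\to[-1,1]^d$ be non-crossing. Put $\zeta=\varepsilon^2/128$, $\sigma=\zeta^2/d$ and $\eta=\varepsilon/4$. With $V$ uniform on $[-\sigma,\sigma]^d$, define
$$T(u)=\mathbb Eq(u+V)+\eta u .$$
The map $T$ is Lipschitz with constant $L=1+d/\sigma$, and
$$\langle T(u)-T(u'),u-u'\rangle\ge\eta\|u-u'\|^2. \tag{8}$$

Let $\mathbf e_i$ be the $i$th basis vector. For $v\in[-\sigma,\sigma]^d$, apply non-crossing to $u+v$ and $u\pm\zeta\mathbf e_i$. Since $q_i(u)$ lies between $q_i(u-\zeta\mathbf e_i)$ and $q_i(u+\zeta\mathbf e_i)$, this gives
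$$|q_i(u+v)-q_i(u)|\le q_i(u+\zeta\mathbf e_i)-q_i(u-\zeta\mathbf e_i)+2d\sigma/\zeta .$$
The densities of $N(\zeta,1)$ and $N(-\zeta,1)$ differ by at most $2\zeta$ in $L^1$. Hence the right side has expectation at most $4\zeta$ at $u=U$. The left side is at most $2$, so its second moment is at most $8\zeta$. Therefore
$$\mathbb E\|T(U)-q(U)\|\le\sqrt{8\zeta d}+\eta\sqrt d=\varepsilon\sqrt d/2. \tag{9}$$

### C.3 Factorization and Approximation

Define $\Psi_i(u)=(T_1(u),\dots,T_i(u),u_{i+1},\dots,u_d)$, so that $\Psi_0$ is the identity and $\Psi_d=T$. With the last $d-i$ coordinates fixed, the first block is a Lipschitz, strongly monotone map of $\mathbb R^i$. Such a map is bijective by the contraction principle. Thus $\Psi_i$ is bijective.

If an input increment $(\alpha,\beta)$ gives the output increment $(\gamma,\beta)$, then (8) implies $\eta\|\alpha\|\le\|\gamma\|+L\|\beta\|$. Consequently, both $\Psi_i$ and $\Psi_i^{-1}$ are Lipschitz with constant $K=3L/\eta$.

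The map $H_i=\Psi_i\circ\Psi_{i-1}^{-1}$ changes only coordinate $i$, replacing it by a $K^2$-Lipschitz function $s_i(x)$. Suppose $x,x'$ differ only in that coordinate, and let $u,u'$ be their preimages under $\Psi_{i-1}$. Then
$$(s_i(x)-s_i(x'))(x_i-x_i')=\langle T(u)-T(u'),u-u'\rangle\ge0 .$$
Hence $s_i$ is non-decreasing in $x_i$.

Choose $g_{i,a}$ to match $s_i$ along the line $x_{-i}=a$, after clipping $s_i$ to $[-D,D]$. Whenever $|x_i|\le D-\Delta$ and $|s_i(x)|\le D$, we have
$$|\hat s_i(x)-s_i(x)|\le\xi:=K^2\Delta\sqrt d+2D\ell2^{-b}. \tag{10}$$
Both $K$ and $D$ are polynomial in $d/\varepsilon$. We can therefore choose $\ell,b=O(\log(2d/\varepsilon))$ so that $\Delta\le1$ and $dK^2\xi\le\varepsilon/4$.

Suppose $\|u\|_\infty\le D-1$. Set $x^0=u$, $x^i=\hat H_i(x^{i-1})$ and $u^i=\Psi_i^{-1}(x^i)$. Coordinate $i$ is unchanged before step $i$, so $x_i^{i-1}=u_i^{i-1}=u_i$. Moreover,
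$$|s_i(x^{i-1})|=|T_i(u^{i-1})|\le1+\eta|u_i|\le D .$$
Thus (10) applies at every step. Since $H_i(x^{i-1})=\Psi_i(u^{i-1})$, it gives $\|u^i-u^{i-1}\|\le K\xi$. It follows that
$$\|q_h(u)-T(u)\|=\|T(u^d)-T(u^0)\|\le dK^2\xi\le\varepsilon/4 .$$

If $\|u\|_\infty>D-1$, then $\|q_h(u)-T(u)\|\le5\sqrt d\,\|u\|_\infty$. These levels contribute at most
$$\frac{5\sqrt d\ \mathbb E\|U\|^2}{D-1}=\frac{\varepsilon\sqrt d}{4}$$
to the expected error. Adding both contributions to (9) proves the second property. Universality follows by taking $q$ to be the Brenier map of the target. ∎
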